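# GAUSSIAN COMPARISON AND EMPIRICAL MEASURES ON THE UNIT SQUARE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $P$ be the uniform law on the unit square and $P_n$ the empirical measure of $n$ independent points with law $P$. We give a short proof that the Prokhorov distance $\rho(P_n,P)$ has exact order $n^{-1/2}\log^{3/4}n$, with probability tending to one. The upper bound comes from one application of the Sudakov–Fernique inequality and needs no matching theorem, entropy estimate or chaining. A proof of the rate for the dual bounded Lipschitz metric $\beta$, by known methods, is also included.

## 1. INTRODUCTION

Yukich [Yu] determined the order of $\rho(P_n,P)$ on the unit square by appealing to the matching theorems of Leighton and Shor [LS] and Shor [Sh]. The purpose of this article is to prove his result (Theorem 3.1 below) directly.

The difficult half is the upper bound, which requires control of the discrepancy inside all closed grid curves at once. Our observation is that white noise inside a curve can be compared with a sum of independent Brownian motions, each evaluated at one Haar coefficient of the curve's velocity. That sum can be maximized term by term. For the lower bound we use a shortened form of Shor's construction.

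Section 2 treats the companion theorem of [Yu], on the metric $\beta$. No novelty is claimed there, and Section 3 does not depend on it.

**Notation.** The points $X_1,X_2,\dots$ are independent with the uniform law $P$ on $S:=[0,1]^2$. Put $P_n:=n^{-1}\sum_{i\le n}\delta_{X_i}$, $\nu_n:=P_n-P$ and $\nu_n(f):=\int f\,d\nu_n$. The letters $c$ and $C$ stand for positive absolute constants, not always the same, and $n$ is assumed large.

**Definition 1.1.** Let $BL(1)$ be the class of functions on $\mathbf R^2$ that are 1-Lipschitz and bounded by 1 in absolute value. Let $A^\varepsilon$ be the open $\varepsilon$-neighborhood of $A$. Then
$$\beta(P_n,P):=\sup_{f\in BL(1)}|\nu_n(f)|,$$
$$\rho(P_n,P):=\inf\{\varepsilon>0:\ P_n(A)\le P(A^\varepsilon)+\varepsilon\ \text{ for all Borel }A\}.$$

**Definition 1.2.** The *tent* over a dyadic interval $I\subset[0,1]$ is $\Lambda_I(t):=\operatorname{dist}(t,\mathbf R\setminus I)$. The derivatives $\Lambda_I'$ are the Haar functions. They are orthogonal, and $\int(\Lambda_I')^2=|I|$.

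We shall use four general facts.

**(a)** *The Sudakov–Fernique inequality* [Ve, Theorem 7.2.11]. If $(\xi_s)$ and $(\zeta_s)$ are finite centered Gaussian families with $E(\xi_s-\xi_t)^2\le E(\zeta_s-\zeta_t)^2$ for all $s,t$, then $E\max\xi_s\le E\max\zeta_s$.

**(b)** The maximum of $N$ standard normal variables has mean at most $\sqrt{2\log N}$. If $b$ is a two-sided standard Brownian motion and $\lambda>0$, then
$$E\sup_{s\in\mathbf R}\,(b(s)-\lambda|s|)\le 1/\lambda .$$
Indeed, the supremum over each half-line exceeds $u$ with probability at most $e^{-2\lambda u}$, by the maximal inequality for the martingale $\exp(2\lambda b(s)-2\lambda^2s)$.

**(c)** *The bounded difference inequality* [Mc]. If $F=F(X_1,\dots,X_n)$ changes by at most $d$ when one point is moved, then $\Pr\{|F-EF|\ge t\}\le 2\exp(-2t^2/(nd^2))$. By Definition 1.1, this applies to $\rho(P_n,P)$ with $d=1/n$ and to $\beta(P_n,P)$ with $d=2/n$.

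**(d)** If $Z$ is a sum of independent centered variables with values in $[-1,1]$, and $v:=EZ^2\ge1/2$, then $E|Z|\ge\sqrt{v/5}$. This follows from $EZ^4\le 3v^2+v\le5v^2$ and Hölder's inequality $v^3\le(E|Z|)^2EZ^4$.

## 2. LIPSCHITZ TEST FUNCTIONS AND THE METRIC $\beta$

Ajtai, Komlós and Tusnády [AKT] found the order of the average edge length in an optimal matching of two uniform samples. In [Yu] the next result is derived from theirs by duality.

**Theorem 2.1.** *For suitable constants $c$ and $C$,*
$$\lim_{n\to\infty}\Pr\{c\le (n/\log n)^{1/2}\beta(P_n,P)\le C\}=1 .$$

The upper bound below is the smoothing argument of Bobkov and Ledoux [BL]. The lower bound is a stopped dyadic construction of the kind used in [AKT] and [Ta2, Chapter 4]. For recent work on limiting constants, see [AGGT] and [HWWM].

*Proof.* By (c), it is enough to show that $E\beta(P_n,P)$ has order $(\log n/n)^{1/2}$.

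Let $e_k$, $k\in\{0,1,\dots\}^2$, be the functions $\cos(\pi k_1x)\cos(\pi k_2y)$, normalized in $L^2(P)$. Restrict $f\in BL(1)$ to $S$ and extend it to be even and 2-periodic in each variable. It remains 1-Lipschitz, so $f=\sum c_ke_k$ with $\pi^2\sum\|k\|^2c_k^2\le1$. Convolution with the centered normal law of covariance $n^{-1}\mathrm{Id}$ changes $f$ by at most $\sqrt{2/n}$, and it multiplies $c_k$ by $e^{-\pi^2\|k\|^2/(2n)}$. Since $E\nu_n(e_k)^2=1/n$ for $k\ne0$, the Cauchy–Schwarz inequality gives
$$E\beta(P_n,P)\le 2\sqrt{2/n}+\Big(\frac1n\sum_{k\ne0}\frac{e^{-\pi^2\|k\|^2/n}}{\pi^2\|k\|^2}\Big)^{1/2}\le C\Big(\frac{\log n}n\Big)^{1/2}.$$

For the lower bound, fix a smooth $\varphi$ supported in the interior of $S$, with $\varphi(x,1-y)=\varphi(x,y)=-\varphi(1-x,y)$ and with mean $\kappa>0$ on the left half of $S$. Take it small enough that $\nabla\varphi$ is bounded by 1 and is 1-Lipschitz. For a dyadic square $Q$ with side $2^{-j}$ and lower left corner $z_Q$, put $\varphi_Q(z):=2^{-j}\varphi(2^j(z-z_Q))$. Let $D_Q$ be the number of sample points in the left half of $Q$ minus the number in the right half.

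Let $J:=\lfloor\log_4n\rfloor$ and $f_0:=0$. For $0\le j<J$, call a dyadic square $Q$ of side $2^{-j}$ *active* if $\|\nabla f_j(z_Q)\|\le3\sqrt J$, and set
$$f_{j+1}:=f_j+\sum_{Q\text{ active, of side }2^{-j}}\operatorname{sgn}(D_Q)\,\varphi_Q ,\qquad \operatorname{sgn}0:=0 .$$
The gradient of $f_j$ is $2^j$-Lipschitz. Thus $\|\nabla f_{j+1}\|\le3\sqrt J+\sqrt2+1$ on the active squares, while $f_{j+1}=f_j$ on the others. As $f_J$ vanishes outside $S$, it follows that $f_J/(6\sqrt J)\in BL(1)$.

Let $\mathcal F_j$ be generated by the counts in the dyadic squares of side $2^{-j}$. Given $\mathcal F_j$, the function $f_j$ is known and the $D_Q$ of these squares are symmetric. So for fixed $z$, $\nabla f_j(z)$ is a martingale with steps of norm at most 1. By Chebyshev's inequality, each square is inactive with probability at most $1/9$. Since $ED_Q^2=n4^{-j}$, fact (d) and Cauchy–Schwarz give
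$$E(|D_Q|;\ Q\text{ active})\ge(5^{-1/2}-1/3)\,2^{-j}\sqrt n\ge 2^{-j}\sqrt n/10 .$$
Finally, $E(n\nu_n(\varphi_Q)\mid\mathcal F_{j+1})=\kappa2^{-j}D_Q$. Summing over all squares gives $E\nu_n(f_J)\ge\kappa J/(10\sqrt n)$, and so $E\beta(P_n,P)\ge c\sqrt{J/n}$. Q.E.D.

## 3. GRID DISCREPANCY AND THE PROKHOROV METRIC $\rho$

Write
$$r_n:=n^{-1/2}\log^{3/4}n .$$
The heart of [LS] is the estimate that, on a grid of mesh about $r_n$, the discrepancy inside a simple closed grid curve is at most $Cr_n$ times its length. The proof there approximates curves by successively finer polygons and counts the approximations. Coffman and Shor [CS] gave a simpler argument for the related upright matching bound.

The shortest earlier proof known to us for general curves is Talagrand's [Ta1], [Ta2, §4.7]. He regards curves as points of an ellipsoid and combines generic chaining with his ellipsoid theorem; see [vH] for another approach to chaining on ellipsoids. The Gaussian problem and its linearization are studied by multiscale methods in [DW], [OPW] and [COP]. In [COPW] this work is combined with a Komlós–Major–Tusnády coupling to obtain a limiting constant for minimax matching. We are concerned only with the order of magnitude.

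**Theorem 3.1.** *There are constants $c$ and $C$ such that, for all large $n$,*
$$\Pr\{c\,r_n\le\rho(P_n,P)\le C\,r_n\}\ \ge\ 1-2\exp(-c\log^{3/2}n). \tag{3.1}$$
*In particular, this probability tends to one.*

The last assertion is Theorem 3.1 of [Yu]. By (c), with $t$ a small multiple of $r_n$, it suffices to prove
$$c\,r_n\le E\rho(P_n,P)\le C\,r_n . \tag{3.2}$$

**The upper bound.** Divide $S$ into $m^2$ closed *cells* of side $h:=1/m$, where $m\ge2$. A *region* is a nonempty union $B$ of cells. Its perimeter $p(B)$ includes any part of its boundary lying on $\partial S$. For a real array $w=(w_Q)$ indexed by the cells, define
$$w(B):=\sum_{Q\subset B}w_Q,\qquad \|w\|_*:=\max_B\frac{|w(B)|}{p(B)} .$$
This is a norm. Almost surely no sample point lies on a grid line, and we regard $\nu_n$ as the array $(\nu_n(Q))$.

We first estimate the norm of a Gaussian array. The reduction to simple curves comes from [LS], and bounding a symmetric difference by the distance between parametrized curves comes from Talagrand's proof. Orthogonality between scales underlies the earlier proofs as well; for its Haar form see [OPW, §1.4]. The step that we believe to be new is the comparison (3.5), which replaces the counting and chaining arguments.

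**Lemma 3.2.** *If the $W_Q$ are independent $N(0,h^2)$ variables, then $E\|W\|_*\le C\log^{3/4}m$.*

*Proof.* Call a region *simple* if it is bounded by one simple closed grid path. Add up the counterclockwise boundaries of the cells of a region $B$, cancelling opposite edges. What remains is the boundary of $B$, with as many edges entering each vertex as leaving it. It therefore splits into simple directed cycles, which enclose simple regions $A_i$ with $\sum p(A_i)=p(B)$. Taking winding numbers about the center of each cell shows that $W(B)=\sum\pm W(A_i)$. Hence the maximum defining $\|W\|_*$ is attained at a simple region.

Let $J$ be the least integer with $2^J\ge(m+1)^2$. For each simple region $A$ choose a vertex $z$ on its boundary, and let $2^k$ be the least power of two not smaller than its number of boundary edges. Then $1\le k\le J$, and $\ell:=2^kh$ satisfies $p(A)\le\ell\le2p(A)$. Call $(z,k)$ the *label* of $A$. There are at most $J2^J$ labels.

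Let $\gamma:[0,1]\to S$ start at $z$, go once around $A$ at speed $\ell$, and then rest at $z$. Its velocity has integral zero and is constant on each dyadic interval of length $2^{-J}$. Expanding the velocity in Haar functions and integrating, we get
$$\gamma=z+\ell\sum_I(a_{I,1},a_{I,2})\,\Lambda_I .$$
Here $I$ runs over the dyadic intervals with $|I|>2^{-J}$, and below $i$ runs over $\{1,2\}$. As the speed is at most $\ell$, orthogonality gives $\sum_{I,i}|I|a_{I,i}^2\le1$. Since $\sum_{I,i}|I|=2J$, Cauchy–Schwarz yields
$$\sum_{I,i}|I|\,|a_{I,i}|\le\sqrt{2J}. \tag{3.3}$$

Suppose that $\tilde A$ has the same label as $A$, with curve $\tilde\gamma$ and coefficients $\tilde a_{I,i}$. The two curves have different winding numbers about any point of $A\triangle\tilde A$ off the grid lines. Such a point must lie in the image of the homotopy
$$(s,t)\mapsto(1-s)\gamma(t)+s\tilde\gamma(t),\qquad 0\le s,t\le1 .$$
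This map is piecewise smooth, and its Jacobian is at most $\ell\|\gamma(t)-\tilde\gamma(t)\|$ in absolute value. Since $\int\Lambda_I\le|I|^2$,
$$P(A\triangle\tilde A)\le\ell\int_0^1\|\gamma-\tilde\gamma\|\,dt\le\ell^2\sum_{I,i}|I|^2\,|a_{I,i}-\tilde a_{I,i}| . \tag{3.4}$$

Now take standard normal variables $g_{z,k}$ and two-sided standard Brownian motions $b_{I,i}$, all independent. For simple $A$ define
$$\xi_A:=\frac{W(A)}{\ell},\qquad \zeta_A:=g_{z,k}+\sum_{I,i}|I|\,b_{I,i}(a_{I,i}).$$
These are finite centered Gaussian families, and
$$E(\xi_A-\xi_{\tilde A})^2\le E(\zeta_A-\zeta_{\tilde A})^2\qquad\text{for all simple }A,\tilde A. \tag{3.5}$$
When the labels agree, (3.5) is exactly (3.4) divided by $\ell^2$. When they differ, the variables $g$ make the right side at least 2. The left side is at most 2, because $\xi_A$ and $\xi_{\tilde A}$ have nonnegative covariance and variances at most 1 (note that $P(A)\le p(A)^2$).

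By (3.3), for every $\lambda>0$ and every simple $A$,
$$\zeta_A\le\max_{z,k}g_{z,k}+\lambda\sqrt{2J}+\sum_{I,i}|I|\sup_{s\in\mathbf R}\,(b_{I,i}(s)-\lambda|s|).$$
The right side does not depend on $A$. Applying (a) and (b), and choosing $\lambda=J^{1/4}$, we obtain
$$E\max_A\xi_A\le E\max_A\zeta_A\le\sqrt{2\log(J2^J)}+\lambda\sqrt{2J}+\frac{2J}{\lambda}\le6J^{3/4}.$$
For any fixed simple $A_0$ we have $\max|\xi_A|\le|\xi_{A_0}|+\max\xi_A+\max(-\xi_A)$. By symmetry, therefore, $E\|W\|_*\le2E\max|\xi_A|\le 26J^{3/4}$. Q.E.D.

The passage to the sample is a standard symmetrization, as in [GZ].

**Lemma 3.3.** *There is a constant $C_0$ such that $E\|\nu_n\|_*\le C_0r_n$ whenever $2\le m\le(n/\log n)^{1/2}$.*

*Proof.* Let $u_i$ be the array equal to 1 at the cell containing $X_i$ and to 0 elsewhere, so that $n\nu_n=\sum_{i\le n}(u_i-Eu_i)$. Let $g_i$ be independent standard normal variables, independent of the sample. Then
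$$nE\|\nu_n\|_*\le2E\Big\|\sum_i\operatorname{sgn}(g_i)u_i\Big\|_*\le\sqrt{2\pi}\,E\Big\|\sum_ig_iu_i\Big\|_* .$$
Both steps use Jensen's inequality. In the first, $Eu_i$ is replaced by an independent copy $u_i'$ of $u_i$, and $u_i-u_i'$ is symmetric. In the second, $E|g_i|=\sqrt{2/\pi}$ is replaced by $|g_i|$.

Let $N_Q$ be the number of sample points in $Q$, and $M:=\max N_Q$. Given the sample, $\sum g_iu_i$ has independent $N(0,N_Q)$ entries. Adding independent $N(0,M-N_Q)$ variables cannot decrease the expected norm, and produces an array distributed as $m\sqrt M\,W$. Moreover,
$$EM\le\log\sum_QEe^{N_Q}\le\log m^2+(e-1)n/m^2\le3n/m^2 .$$
Hence $E\|\nu_n\|_*\le\sqrt{6\pi/n}\;E\|W\|_*$, and Lemma 3.2 applies. Q.E.D.

*Proof of the upper bound in (3.2).* Take $m:=\lfloor1/(8C_0r_n)\rfloor$, which is allowed in Lemma 3.3 for large $n$. By Markov's inequality, $\|\nu_n\|_*\le h/4$ with probability at least $1/2$. Suppose that this event occurs.

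Given a Borel set $A$ meeting $S$, let $B$ be the union of the cells that meet $A$. Let $q$ be the number of other cells sharing an edge with $B$. Then $p(B)\le4qh+4$, and both $B$ and these $q$ cells lie in $A^{3h}$. Consequently
$$P_n(A)\le P_n(B)\le P(B)+\tfrac h4\,p(B)\le P(B)+qh^2+h\le P(A^{3h})+h .$$
Thus $\rho(P_n,P)\le3h$ with probability at least $1/2$. Since $2e^{-2}<1/2$, fact (c) with $t=n^{-1/2}$ gives $E\rho(P_n,P)\le3h+n^{-1/2}\le Cr_n$. Q.E.D.

**The lower bound.** We need a set with a short boundary and an excess of sample points. Following Shor [Sh], we bend a curve at successive scales so that it passes above small sets that contain too many points. As in [Ta2, §4.8], we control the mean square slope of the curve instead of its maximum slope, so no stopping rule is needed.

**Lemma 3.4.** *For large $n$ there is a continuous, piecewise linear $f:[0,1]\to[0,1]$, depending on the sample, such that $\int(f')^2=1$ and the set $A:=\{(x,y)\in S:y\le f(x)\}$ satisfies $E\nu_n(A)\ge c\,r_n$.*

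*Proof.* Put $J:=\lfloor\frac14\log n\rfloor$, $\eta:=J^{-1/2}$ and $f_0:=1/2$. At stage $j=0,\dots,J-1$, attach to each dyadic interval $I$ of length $4^{-j}$ the *window*
$$R_I:=\{(x,y):\ x\text{ is in the middle half of }I,\ \ |y-f_j(x)|<\eta|I|/12\}.$$
Its area is $\eta|I|^2/12$. Let $\sigma_I:=1$ if $\nu_n(R_I)>0$ and $\sigma_I:=-1$ otherwise, and define
$$f_{j+1}:=f_j+\eta\sum_{|I|=4^{-j}}\sigma_I\Lambda_I .$$
Take $f:=f_J$. Whatever the signs, orthogonality gives $\int(f')^2=\eta^2J=1$.

Consider the strips
$$T_j:=\{(x,y):\ 0\le x\le1,\ \ |y-f_j(x)|\le\tfrac23\eta4^{-j}\}.$$
A tent has height $|I|/2$, and $\frac12+\frac16=\frac23$, so $S\supset T_0\supset T_1\supset\dots\supset T_J$. On the middle half of $I$ we have $\Lambda_I\ge|I|/4$, and $\frac14-\frac1{12}=\frac16$. Hence a window $R_I$ of stage $j$ lies in $T_j\setminus T_{j+1}$. It is below $T_{j+1}$ if $\sigma_I=1$, and above it otherwise. It follows that all windows are disjoint, and that $A$ contains those with $\sigma_I=1$ and misses the rest. Writing $U$ for the union of all windows, we have
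$$\nu_n(A)=\sum_I\nu_n(R_I)^++\nu_n(A\setminus U). \tag{3.6}$$

Examine the windows one at a time, stage by stage, recording the indices of the sample points in each. Every window is determined by the earlier records and is disjoint from the earlier windows. By induction, given the records so far, the unrecorded points are independent and uniform on the unexamined part of $S$. The areas of the windows are not random, so their counts have the same joint law as for fixed disjoint sets of those areas. In particular, $nP_n(R_I)$ and $nP_n(U)$ are binomial, with success probabilities $P(R_I)$ and $P(U)$.

Since $16^J\le n^{0.7}$, fact (d) applies to every window when $n$ is large, and gives
$$E\nu_n(R_I)^+=\tfrac12E|\nu_n(R_I)|\ge c\,|I|\sqrt{\eta/n}.$$
Given all the records, $A$ and $U$ are known, and the conditional mean of the last term in (3.6) is
$$\frac{P(A\setminus U)}{P(S\setminus U)}\,\nu_n(S\setminus U).$$
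This is at most $|\nu_n(U)|$ in absolute value, and $E|\nu_n(U)|\le n^{-1/2}$. As $\sum_I|I|=J$, we conclude that
$$E\nu_n(A)\ge cJ\sqrt{\eta/n}-n^{-1/2}=(cJ^{3/4}-1)\,n^{-1/2}.$$
Q.E.D.

*Proof of the lower bound in (3.2).* Take $f$ and $A$ from Lemma 3.4. The graph of $f$ has length at most $1+\int|f'|\le2$. For $\varepsilon\le1$ its $\varepsilon$-neighborhood is therefore covered by at most $3/\varepsilon$ discs of radius $2\varepsilon$. That neighborhood contains $S\cap(A^\varepsilon\setminus A)$, so
$$P(A^\varepsilon)\le P(A)+12\pi\varepsilon .$$
The same inequality is trivial for $\varepsilon>1$. By the definition of $\rho$,
$$\nu_n(A)\le(1+12\pi)\,\rho(P_n,P).$$
Taking expectations completes the proof of (3.2), and with it that of Theorem 3.1. Q.E.D.

**Almost sure bounds.** The exceptional probabilities in (3.1) are summable. The Borel–Cantelli lemma thus gives the almost sure upper bound noted in [Yu], together with the corresponding lower bound:
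$$c\le\liminf_{n\to\infty}\frac{\rho(P_n,P)}{r_n}\le\limsup_{n\to\infty}\frac{\rho(P_n,P)}{r_n}\le C\qquad\text{a.s.}$$
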